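# THE ALGEBRAIC DEGREE OF MATRIX-VALUED NEVANLINNA-PICK INTERPOLATION WITH COMPLEXITY CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blomqvist, Lindquist and Nagamune attached to each scalar polynomial of spectral zeros a unique $\ell\times\ell$ positive real interpolant of bounded complexity. Their central solution is found by linear algebra, and the others by homotopy continuation. We ask how nonlinear the others are. For fixed interpolation points and spectral zeros, the interpolant is an algebraic function of the interpolation values. We determine its degree, which is the number of complex solutions of the interpolation problem for generic values. The result holds for every $\ell$, for points of any multiplicity, for all spectral zeros off the unit circle, and for both complex and self-conjugate data. In each of these two settings the degree depends only on $\ell$ and on the number $m$ of spectral zeros in the disc that are not cancelled by interpolation points, and it is given by a finite residue formula. For self-conjugate $2\times2$ data and $m\ge1$ it equals $4\cdot6^{m-1}$. The proof identifies the solutions with critical points on a Quot scheme.

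## 1. Introduction

Rational interpolants of low degree are needed in robust control, spectral estimation and circuit synthesis. In the scalar case they are parameterized by their spectral zeros [9, 5], and each solves a convex optimization problem [4]. Blomqvist, Lindquist and Nagamune [1] extended this theory to $\ell\times\ell$ interpolants whose spectral zeros are those of a scalar polynomial $\rho$. They remark [1, Section 6.3] that the problem reduces to linear equations for the central solution and in no other case. The other interpolants are computed by continuation, applied to a nonconvex functional [1] or to a Riccati-type equation [7].

This leaves open how far from linear the problem is. The standard measure is the degree of the solution as an algebraic function of the data. It is the number of paths that a complex homotopy between generic data must follow to find all solutions. Such degrees are known for static and dynamic pole placement [2, 20], semidefinite programming [17] and scalar $H^2$ model reduction [12]. We have found no such result for the interpolants of [1].

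In this paper we compute the degree for all $\ell$, all interpolation points and all admissible $\rho$. For $\ell=1$ we recover the Bézout numbers. For $\ell>1$ the Bézout bound can be far too large: for real $2\times2$ covariance extension of order $n\ge1$ with $\deg\rho=n$ it is $16^n$, whereas the degree is $4\cdot6^{n-1}$. For self-conjugate data and any fixed $\ell$, the degrees obey a linear recurrence. We also prove a precise form of the remark in [1].

The closest earlier work is in enumerative geometry. With complex data and simple points, we count maps to a Grassmannian, through prescribed points, from two projective lines glued together. For the target $\mathbb P^1$, this is a case of the setting of Tevelev [21]. For Grassmannians, virtual counts of a similar kind are computed in [3], whereas we need actual solutions. Euler characteristics of complements of Schubert divisors are studied in [15]. We borrow four ideas:

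- counting critical points with logarithmic forms [6];
- Laumon's theorem that generic bundles are very stable [13], with the resulting properness [19];
- resolving degeneracy loci to compute Euler characteristics [18];
- torus localization on Quot schemes [14].

The versions that we need are proved below.

Section 2 shows the difficulty in an example, and Section 3 turns the question into a counting problem. The results are stated in Section 4. Section 5 reduces the count to simple interpolation points, and Section 6 carries it out. Section 7 treats special cases, including $\ell=2$. An integration formula is proved in Appendix A.

## 2. A motivating example from covariance extension

Put $F^*(z):=\overline{F(1/\bar z)}^{\mathsf T}$, and suppose that the first $n+1$ Taylor coefficients of $F$ at the origin are given. The interpolant of [1] has the form $F=BR^{-1}$, where $R$ and $B$ are matrix polynomials of degree at most $n$ and $R(0)=I$. The interpolation conditions express $B$ linearly in $R$. What remains is
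$$R^*B+B^*R=2\rho\rho^*\,\Sigma \tag{2.1}$$
for some constant invertible matrix $\Sigma$.

For real data, eliminating $\Sigma$ leaves $n\ell^2$ quadratic equations in as many unknowns, with Bézout number $2^{n\ell^2}$. This number also accounts for solutions at infinity and for solutions with singular $\Sigma$.

**Example 2.1.** Let $n=1$, $F(0)=I$, $F'(0)=2C$ and $\rho\rho^*=1+\kappa z+\bar\kappa z^{-1}$ with $\kappa\ne0$. Then $R=I+R_1z$ and $B=I+(R_1+2C)z$, and (2.1) becomes
$$R_1=\kappa\Sigma-C,\qquad |\kappa|^2\Sigma^2-\Sigma+I-C^*C=0. \tag{2.2}$$
Solving for $\Sigma$ amounts to taking a square root of $I-4|\kappa|^2(I-C^*C)$. For generic $C$ there are therefore $2^\ell$ solutions, rather than $2^{\ell^2}$.

## 3. The counting problem

**3.1. The interpolant and its algebraic degree.** Fix points $z_0=0,z_1,\dots,z_n$ in the open unit disc $\mathbb D$, repetitions allowed. Let $D$ be the divisor that they form, and put $N:=n+1$. The *datum* of the interpolation problem is the restriction $F|_D$, that is, the list of prescribed values and derivatives.

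Fix also a polynomial $\rho$ of degree at most $n$ with no zeros in $\overline{\mathbb D}$, and put
$$\tau:=\prod_k(1-\bar z_kz),\qquad P:=\frac{\rho\rho^*}{\tau\tau^*}.$$
In the *complex* setting the data are arbitrary. In the *self-conjugate* setting $D$ is invariant under conjugation, $\rho$ is real, and the data are those of functions with real coefficients.

Let $\mathfrak W_+$ be the open convex cone of data with positive definite Pick matrix. We use the following result [1, Theorems 4.1 and 4.2]. *For each datum in $\mathfrak W_+$ there is exactly one strictly positive real interpolant $F$ such that*
$$\tfrac12(F+F^*)=\rho\rho^*(RR^*)^{-1} \tag{3.1}$$
*for an outer matrix polynomial $R$ of degree at most $n$.*

The interpolant is obtained there by inverting a real-analytic diffeomorphism, so it is real-analytic in the datum. In [1], $F(0)$ and the corresponding multiplier are taken real symmetric, which for complex data should be read as Hermitian. Adding a skew-Hermitian constant to $F$ removes this normalization.

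**Definition 3.1.** Let $\mathbb K$ be the field of complex rational functions of the real coordinates on $\mathfrak W_+$. Let $\mathbb L$ be generated over $\mathbb K$ by the Taylor coefficients of $F$ at $0$ and their complex conjugates. The *algebraic degree* of the interpolant is $[\mathbb L:\mathbb K]$.

This should not be confused with the algebraic degree of a covariance sequence in partial realization theory.

Let $Z_0\subset\mathbb D$ be the zero divisor of the polynomial $z^n\rho^*(z)$. It has degree $n$. The number of uncancelled spectral zeros is
$$m:=n-\deg\min(D,Z_0). \tag{3.2}$$

**3.2. Interpolants as projectors.** Let $G$ be the Grassmannian of $\ell$-planes in $\mathbb C^{2\ell}$. For an effective divisor $Z$ on $\mathbb P^1$, let $\mathcal P(Z)$ be the variety of rational $2\ell\times2\ell$ matrix functions $\Pi$ with
$$\Pi^2=\Pi,\qquad \operatorname{tr}\Pi=\ell,$$
and with poles bounded by $Z$. The range and kernel of $\Pi$ extend to morphisms $f,g:\mathbb P^1\to G$.

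Let $F$ be as in (3.1), and put $B:=FR$. The identity $FR=2\rho\rho^*R^{-*}-F^*R$ shows that $B$ is a polynomial of degree at most $n$. Hence
$$\Pi:=\frac1{2\rho\rho^*}\begin{bmatrix}R\\B\end{bmatrix}\begin{bmatrix}B^*&R^*\end{bmatrix}\in\mathcal P(Z_0+Z_0'),$$
where a prime denotes reflection in the unit circle. Here $f$ is the graph of $F$ and $g$ is the graph of $-F^*$, so $\deg f=\deg g$.

Give $\mathbb C^{2\ell}$ the symmetric bilinear form $J=\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$, with adjoint $\dagger$ and orthogonal complement $\perp$. In the self-conjugate setting, $\Pi(1/z)=\Pi(z)^\dagger$.

**3.3. Three problems.** Now let $D$ and $Z_0$ be any effective divisors in $\mathbb D$, of degrees $N$ and $n$. In each of the following problems we seek $\Pi\in\mathcal P(Z)$.

- **(C)** Here $Z=Z_0+Z_0'$ and $\Delta=D+D'$. The datum is a morphism $E:\Delta\to G$. We require $f=E$ on $D$ and $g=E$ on $D'$.
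- **(R)** Here $Z$ and $\Delta$ are as in (C), but the prime denotes the image under $\iota(z)=1/z$. The datum is $E:D\to G$. We require $\iota^*\Pi=\Pi^\dagger$ and $f=E$ on $D$. Then $g=\iota^*f^\perp$, and we put $E:=\iota^*E^\perp$ on $D'$.
- **(P)** Here $Z=Z_0$ and $\Delta=D+\infty$. The datum is $E:D\to G$. We require $\Pi(\infty)=\Pi(\infty)^\dagger$ and $f=E$ on $D$.

The data form irreducible varieties of dimensions $2N\ell^2$, $N\ell^2$ and $N\ell^2$, respectively. Problems (C) and (R) complexify the complex and self-conjugate settings, and $\mathfrak W_+$ is Zariski dense in their data spaces. Problem (P) will arise from (R) by pinching the unit circle to a point.

The *count* of a problem is its number of solutions for a generic datum. In (C) we count only solutions with $\deg f=\deg g$.

## 4. Main theorems

**Theorem 4.1.** *In the complex setting the algebraic degree is the count of* (C), *and in the self-conjugate setting it is the count of* (R). *These counts depend only on $\ell$ and $m$.*

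We denote them by $\delta_{\mathbb C}(\ell,m)$ and $\delta_{\mathbb R}(\ell,m)$. To state their values, put $\epsilon(x):=x/(1+x)$. For $x=(x_1,\dots,x_\ell)$ and $y=(y_1,\dots,y_\ell)$, define
$$K(x;y):=\sum_A(-1)^{|A|}\frac{\prod_{i\in A}\prod_{j=1}^\ell\epsilon(x_i-y_j)}{\prod_{i\in A,\,j\notin A}\epsilon(x_i-x_j)}, \tag{4.1}$$
$$O(y):=\sum_A(-1)^{|A|}\prod_{\substack{i,j\in A\\ i\le j}}\epsilon(y_i+y_j)\prod_{i\in A,\,j\notin A}\frac{\epsilon(y_i+y_j)}{\epsilon(y_i-y_j)}, \tag{4.2}$$
where $A$ runs over the subsets of $\{1,\dots,\ell\}$. The poles on the diagonals cancel, so these are symmetric power series. Put $K:=K(x;0)$ and
$$L:=\int_Gc(TG)\,K(x;y)\,O(y)\prod_{i,j}\epsilon(x_i+y_j'). \tag{4.3}$$
In (4.3), $y$ denotes the Chern roots of the dual tautological bundle and $y'$ those of the quotient bundle. Both $K$ and $L$ are rational functions of $x$ that depend only on $\ell$.

Next put $u_i:=-\epsilon(x_i)$. Then
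$$\epsilon(x_i-x_j)=\frac{u_j-u_i}{1+2u_j+u_iu_j},$$
and $\theta_i:=\prod_{j\ne i}\epsilon(x_i-x_j)/\epsilon(x_j-x_i)$ is an invertible power series. For a symmetric power series $\varphi$, define
$$\langle\varphi\rangle_{m,d}:=\frac1{\ell!}\sum_{\substack{d_1+\dots+d_\ell=d\\ d_i\ge0}}\operatorname*{Res}_{u=0}\ \varphi\prod_{i\ne j}\epsilon(x_i-x_j)\prod_{i=1}^\ell\frac{\theta_i^{d_i}\,du_i}{(1+u_i)^2\,u_i^{\ell(2d_i+1-m)}}. \tag{4.4}$$
The residue is the coefficient of $(u_1\cdots u_\ell)^{-1}$.

**Theorem 4.2.** *For all $\ell\ge1$ and $m\ge0$,*
$$\delta_{\mathbb C}(\ell,m)=\langle K^{2m+2}\rangle_{m,\ell m},\qquad \delta_{\mathbb R}(\ell,m)=\sum_{d=0}^{\ell m}\langle K^{m+1}L\rangle_{m,d}.$$

For $\ell=1$ we have $K=1+u$ and $L=(1+u)^2$, which gives the Bézout numbers $\binom{2m}m$ and $2^m$.

**Theorem 4.3.** *For $m\ge1$,*
$$\delta_{\mathbb R}(2,m)=4\cdot6^{m-1}.$$
*Moreover, define polynomials by $p_0=1$, $p_1=y$ and $p_{k+1}=2(y+1)p_k-(y^2-4)p_{k-1}$. Then*
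$$\delta_{\mathbb C}(2,m)=\frac12\binom{2m}m+\frac1{4\pi}\int_{-\pi}^{\pi}p_{2m}(2\cos\vartheta)\,d\vartheta.$$

| $m$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\delta_{\mathbb R}(1,m)$ | 1 | 2 | 4 | 8 | 16 |
| $\delta_{\mathbb C}(1,m)$ | 1 | 2 | 6 | 20 | 70 |
| $\delta_{\mathbb R}(2,m)$ | 1 | 4 | 24 | 144 | 864 |
| $\delta_{\mathbb C}(2,m)$ | 1 | 4 | 66 | 1836 | 57350 |

Table 1. Algebraic degrees for one and two channels.

**Corollary 4.4.** *In both settings the degree is nondecreasing in $m$. It equals $1$ for $m=0$ and $2^\ell$ for $m=1$. Hence the interpolant is rational in the data if and only if $P$ is a constant multiple of $|1-\bar z_kz|^{-2}$ on the unit circle for some $k$.*

The case $k=0$ is the central solution. The other cases are the central solutions obtained by moving another interpolation point to the origin.

**Corollary 4.5.** *For each $\ell$, the sequence $m\mapsto\delta_{\mathbb R}(\ell,m)$ satisfies a linear recurrence with constant coefficients, of order at most $\binom{2\ell}\ell$.*

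## 5. The variety of solutions

We use repeatedly that a vector bundle on $\mathbb P^1$ has $H^1=0$ if its global sections generate it at one point.

**5.1. Generic solutions.** For $\Pi\in\mathcal P(Z)$, let $S\subset\mathcal O^{2\ell}$ be the subbundle defined by $f$, and let $T$ be the quotient by the subbundle defined by $g$. Write
$$X:S\to\mathcal O^{2\ell},\qquad \tilde X:\mathcal O^{2\ell}\to T$$
for the natural maps, and put $d=\deg f$ and $\tilde d=\deg g$. Then $\Pi=X(\tilde XX)^{-1}\tilde X$. The bound on the poles says that $\tilde XX$ gives inclusions $S\subset T\subset S(Z)$. Put
$$c:=\operatorname{length}S(Z)/T=\ell\deg Z-d-\tilde d.$$

We call $\Pi$ *full* if $c=0$. Equivalently, $f=g$ on $Z$. Equivalently again, $\Pi$ has rank $\ell$ at every point when viewed as a map $\mathcal O^{2\ell}\to\mathcal O(Z)^{2\ell}$.

Conversely, two morphisms of total degree $\ell\deg Z$ that agree on $Z$ and are complementary at some point define a full projector. The full solutions are thus the solutions, complementary at some point, of a square system:
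$$f=g\ \text{ on }Z,\quad\text{together with the interpolation and symmetry conditions.} \tag{5.1}$$
In (R), the only unknown is $f$, and the equations are imposed on $Z_0$ and $D$.

**Lemma 5.1.** *In each of the three problems, a generic datum has finitely many solutions. Each is full, satisfies $H^1(\operatorname{End}S)=0$, and is a nondegenerate solution of* (5.1).

*Proof.* Fix the bundles $S$ and $T$. We claim that $(X,\tilde X)\mapsto\tilde XX$ is a submersion at the pairs under consideration. Its differential is induced by a surjective map of vector bundles. The kernel of that map is generated, wherever $\tilde XX$ is invertible, by the sections $(\xi X,-\tilde X\xi)$ with $\xi\in\mathfrak{gl}_{2\ell}$. Hence the kernel has $H^1=0$, and the claim follows.

As $S^\vee$ and $T$ are globally generated, the fibers have dimension
$$2\ell(d+\ell)+2\ell(\tilde d+\ell)-\big(\ell(d+\tilde d)+\ell^2\big)=\ell(d+\tilde d)+3\ell^2.$$
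The subsheaf $T\subset S(Z)$ is reached by $c$ elementary modifications at points of $Z$, so it depends on at most $(\ell-1)c$ parameters. The group $\operatorname{Aut}S$ acts freely on these choices without changing $\Pi$, and it has dimension $\ell^2+h^1(\operatorname{End}S)$. Thus the projectors with given $c$ and given isomorphism type of $S$ form a set of dimension at most
$$\ell^2(\deg Z+2)-c-h^1(\operatorname{End}S). \tag{5.2}$$

In (C), the first term is the dimension of the data space. In (P), each such set maps $GL_{2\ell}$-equivariantly, by evaluation at $\infty$, to the single orbit of rank $\ell$ idempotents. The self-adjoint idempotents have codimension $\ell^2$ in this orbit, so the bound becomes $N\ell^2-c-h^1(\operatorname{End}S)$.

In (R), we have $T=\iota^*S^\vee$, and $\tilde XX$ is the pairing $X(1/z)^{\mathsf T}JX(z)$ on $S$. It satisfies $b(1/z)^{\mathsf T}=b(z)$. On $\bigoplus\mathcal O(e_i)$, the pairings with this symmetry form a space of dimension
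$$\sum_{i<j}(1-e_i-e_j)_++\sum_i(1-e_i)_+. \tag{5.3}$$
For $S$ this is $\ell d+\ell(\ell+1)/2$. Averaging the submersion above with its adjoint shows that the map from $X$ to its pairing is also a submersion.

Let $\mathcal V$ be the bundle that equals $T$ near $Z_0$ and $S$ elsewhere. The pairing extends to a perfect pairing on $\mathcal V$, so $\mathcal V\cong\mathcal V^\vee$. With $h:=h^1(\operatorname{End}\mathcal V)$, the number (5.3) for $\mathcal V$ is therefore at most $(\ell^2+h+\ell)/2$. Moreover, $S$ contains $\mathcal V(-Z_0)$ with colength $c/2=\ell n-d$. Choose in turn the pairing on $\mathcal V$, the sheaf $S$ and the map $X$, and divide by $\operatorname{Aut}\mathcal V$. The dimension is at most
$$\frac{\ell^2+h+\ell}2+(\ell-1)\frac c2+\Big[2\ell(d+\ell)-\ell d-\frac{\ell(\ell+1)}2\Big]-(\ell^2+h)=N\ell^2-\frac{c+h}2.$$
If $c=0$, then $\mathcal V=S(Z_0)$ and $h=h^1(\operatorname{End}S)$.

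Only finitely many bundle types occur. These bounds therefore prove every assertion except nondegeneracy.

The spaces of morphisms $\mathbb P^1\to G$ are smooth, and the equations $f=g$ on $Z$ are transversal. Indeed, the kernel of
$$f^*TG\oplus g^*TG\to f^*TG|_Z$$
is generically generated by $\mathfrak{gl}_{2\ell}$, so it has $H^1=0$. Transversality in (R) follows by averaging. In (P), the extra condition at $\infty$ is transversal by homogeneity. Generic smoothness, applied to the map that sends $(f,g)$ to its datum, now gives nondegeneracy. □

**5.2. Irreducibility.** Let $\mathcal Y$ be the variety of full projectors, with $\deg f=\deg g$ in (C) and with $\iota^*\Pi=\Pi^\dagger$ in (R). By the last proof, $\mathcal Y$ is smooth, and each component has the dimension of the data space.

**Proposition 5.2.** *For $D$ and $Z_0$ as in Section 3.1, the variety $\mathcal Y$ is irreducible, and the algebraic degree equals the count.*

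*Proof.* Apply the dimension bounds to $\Pi$ and to $I-\Pi$. They show that, on a dense open subset of $\mathcal Y$, the subbundles defined by $f$ and $g$ are both isomorphic to $\mathcal O(-n)^\ell$. Choose polynomial bases $X_1,X_2$ of degree $n$ for them, and put $\Xi:=[X_1\ X_2]$.

On $Z$ we have $X_2=X_1\Gamma$ for a unique $\Gamma\in GL_\ell(\mathcal O_Z)$. The $2\ell$ rows of $\Xi$ are generically independent sections of the bundle
$$\{(r_1,r_2)\in\mathcal O(n)^{2\ell}:\ r_2=r_1\Gamma\text{ on }Z\}.$$
This bundle has degree zero, so the rows trivialize it. Hence $\Gamma$ determines $\Xi$ up to a constant left factor.

In (C), the matrices $\Xi$ form a variety of pure dimension $2N\ell^2+2\ell^2=2n\ell^2+4\ell^2$. It maps to the irreducible variety $GL_\ell(\mathcal O_Z)$, of dimension $2n\ell^2$, and each nonempty fiber is one $GL_{2\ell}$-orbit. So it is irreducible.

In (R), fullness lets us normalize the bases so that $\Xi(1/z)^{\mathsf T}J\,\Xi(z)=\rho\rho^*I$. Then $\Xi(z)\Xi(1/z)^{\mathsf T}=\rho\rho^*J$, which gives
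$$I+\Gamma(z)\Gamma(1/z)^{\mathsf T}=0\quad\text{on }Z.$$
Thus $\Gamma$ is determined by its restriction to $Z_0$. Also, $\det\Xi$ is $(z^n\rho\rho^*)^\ell$ times one of two constants, and we fix the constant by changing the sign of a column.

The normalized matrices have pure dimension $N\ell^2+\ell(\ell-1)=n\ell^2+\dim SO(J)$. They map to $GL_\ell(\mathcal O_{Z_0})$, and each nonempty fiber is one $SO(J)$-orbit. Irreducibility follows again.

The interpolants of Section 3.1 solve a Zariski dense set of data, so those that lie in $\mathcal Y$ are Zariski dense in it. The Taylor coefficients of $F$ at $0$ and of $F^*$ at $\infty$ are rational functions on $\mathcal Y$ that determine $\Pi$. Hence $\mathbb L\cong\mathbb C(\mathcal Y)$, and $[\mathbb L:\mathbb K]$ is the degree of the map from $\mathcal Y$ to the data space. □

**5.3. Cancelling spectral zeros.** The next lemma is one step of the Schur algorithm.

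**Lemma 5.3.** *In* (C) *and* (R), *removing a common point $a$ once from each of $D$ and $Z_0$ does not change the count.*

*Proof.* For a generic datum, $E_0:=E(a)$ and $E_1:=E(a')$ are complementary. Let $\pi_0,\pi_1$ be the associated projections, and put $M(z):=\pi_0+b(z)\pi_1$. Here $b=(z-a)/(1-\bar az)$ in (C), and $b=(z-a)/(1-az)$ in (R). In (R) we have $M(1/z)^\dagger M(z)=I$.

For a full solution, both $f$ and $g$ take the value $E_0$ at $a$ and $E_1$ at $a'$. On graphs over $E_0$, the matrix $M^{-1}$ acts as division by $b$. On graphs over $E_1$, it acts as multiplication by $b$. Therefore $M^{-1}f$ and $M^{-1}g$ agree on $Z-a-a'$, and each degree drops by $\ell$. They solve the smaller problem, for a datum obtained from $E$ by the same operation.

The original datum corresponds birationally to the smaller datum together with $(E_0,E_1)$, where $E_1=E_0^\perp$ in (R). The operation can be reversed on every smaller solution whose two maps are complementary to $E_1$ at $a$ and to $E_0$ at $a'$. There are finitely many smaller solutions, so this holds for all of them when $(E_0,E_1)$ is generic. □

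From now on we assume that **$D$ and $Z_0$ are disjoint**, so that $m=n$. Let $\omega$ be a meromorphic one-form with divisor $Z-\Delta$.

**5.4. Moving the interpolation points.** A solution gives a matrix one-form $\Theta=\Pi\omega$ with poles bounded by $\Delta$ and with $\Theta^2=\omega\Theta$. The interpolation conditions are linear conditions on its polar part $\Theta|_\Delta$:

- on $D$, the polar part of $\Theta$ takes values in $E$, and that of $\Theta-\omega$ annihilates $E$;
- on $D'$, the roles of $\Theta$ and $\Theta-\omega$ are exchanged.

The homogeneous version of this system is as follows. A *null field* for $E$ is a matrix one-form $\Theta$ with poles bounded by $\Delta$ and with $\Theta^2=0$, whose polar part on $D$ and $D'$ annihilates $E$ and takes values in $E$. In (R) we also require $\iota^*\Theta=-\Theta^\dagger$. In (P) there is no $D'$, and we require a self-adjoint residue at $\infty$.

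**Lemma 5.4.** *A generic datum has no nonzero null field.*

*Proof.* Suppose otherwise, and let $\mathcal I\subset\mathcal O^{2\ell}$ be the subbundle generated by the range of $\Theta$.

By the Smith form, $GL_{2\ell}(\mathbb C[z]/z^k)$ has finitely many orbits on pairs of free direct summands. By Witt's theorem, $O(J)$ has finitely many orbits on subspaces. Stratify the pairs $(E,\Theta)$ accordingly, and take a local section of a stratum that dominates the data space. We obtain a holomorphic choice of $\Theta\ne0$ on an open set of data, for which $\mathcal I$ varies holomorphically and the pair $(\mathcal I,E)$ stays in one orbit on $D$ and $D'$. In (P), $\mathcal I_\infty$ also stays in one $O(J)$-orbit.

Let $\dot E$ be any variation of the datum. It induces a global section $\dot{\mathcal I}\in\operatorname{Hom}(\mathcal I,\mathcal O^{2\ell}/\mathcal I)$. Since $\Theta$ annihilates $\mathcal I$ and takes values in it, $\operatorname{tr}(\Theta\dot{\mathcal I})$ is a one-form with poles bounded by $\Delta$.

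On $D$ and $D'$, a single matrix $\xi$ induces both $\dot E$ and $\dot{\mathcal I}$. So the polar parts of $\operatorname{tr}(\Theta\dot{\mathcal I})$ and $\operatorname{tr}(\Theta\dot E)$ agree there. In (P) the residue at $\infty$ vanishes, being the trace of a self-adjoint matrix times a skew-adjoint one. The residue theorem gives
$$\sum\operatorname{Res}\operatorname{tr}(\Theta\dot E)=0.$$
In (R), the contributions of $D$ and $D'$ are equal.

Since $\dot E$ is arbitrary, the polar part of $\Theta$ vanishes on $D$ and $D'$. Then $\Theta$ has at most one simple pole, so $\Theta=0$, a contradiction. □

**Proposition 5.5.** *For fixed $Z_0$, the counts do not depend on the divisor $D$ disjoint from $Z_0$. Moreover,* (R) *and* (P) *have the same count.*

*Proof.* We first put (R) and (P) in one family. For $0\le\lambda\le1$, let $C_\lambda\subset\mathbb P^1\times\mathbb P^1$ be the curve $z^{-1}w^{-1}=\lambda$, with the involution $\iota(z,w)=(w,z)$. Place $D$ and $Z_0$ on it by the coordinate $z$, and put
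$$\omega=\psi(z)\psi(w)\frac{dz}z,\qquad \psi(z)=z\prod_{\zeta\in Z_0}(z-\zeta)\Big/\prod_{a\in D}(z-a).$$
Here $\Theta$ is a matrix of sections of the dualizing sheaf, twisted by $D+\iota D$. These sections form a vector bundle over the parameter space.

For $\lambda>0$, rescaling $z$ turns this problem into (R). For $\lambda=0$, the curve is a pair of lines meeting at $z=w=\infty$. A form with $\iota^*\Theta=-\Theta^\dagger$ is then the same as a form on the first line whose residue at $\infty$ is self-adjoint. This is (P).

The system (5.1) is also defined in the whole family. Its unknown is a morphism $C_\lambda\to G$ of total degree $\ell n$, which for $\lambda=0$ equals $f$ on the first line and $g^\perp$ on the second. The space of these morphisms is smooth over the $\lambda$-line [10, II.1.7], because $TG$ is globally generated and $C_\lambda$ has arithmetic genus zero.

The parameter spaces, consisting of $D$ in (C) and of $(D,\lambda)$ here, are connected. It thus suffices to show that the count is locally constant. Fix a parameter, and a datum for which Lemmas 5.1 and 5.4 hold. By the implicit function theorem, each solution continues uniquely to nearby parameters and data.

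There are no other nearby solutions. To see this, consider solutions $\Theta_j$ for parameters and data tending to the fixed ones. If the sequence were unbounded, a subsequence of $\Theta_j/\|\Theta_j\|$ would converge to a nonzero null field. So a subsequence converges to a solution, which is full.

The limit has rank $\ell$ at every point of the curve. Hence the ranges and kernels of the $\Theta_j$ converge uniformly, that is, in the space of morphisms. In particular, in (C) their degrees are eventually those of the limit. So these $\Theta_j$ are eventually among the continued solutions.

Generic data are dense for every parameter, and the count is therefore locally constant. □

## 6. Counting critical points

It remains to count the solutions of (C) and (P) when $D$ consists of distinct points. Fix a generic datum. Then $\omega$ has simple poles, with residues $r_a\ne0$ for $a\in\Delta$.

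**6.1. A logarithmic form on a Quot scheme.** Let $\mathcal E\subset\mathcal O^{2\ell}$ be the sheaf of sections whose value at each $a\in D$ lies in $E_a:=E(a)$. It has degree $-\ell N$. There are natural surjections $\gamma_a:\mathcal E_a\to V_a$ of its fibers, where

- $V_a=E_a$ for $a\in D$;
- $V_a=\mathbb C^{2\ell}/E_a$ for $a\in D'$;
- $V_\infty=\mathbb C^{2\ell}$ for the extra point of (P).

At $a\in D$, split $\mathbb C^{2\ell}=E_a\oplus E'$. Passing from the corresponding frame of $\mathcal E$ to the standard frame transforms an endomorphism by
$$\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}\longmapsto\begin{bmatrix}A_{11}&A_{12}/(z-a)\\(z-a)A_{21}&A_{22}\end{bmatrix}. \tag{6.1}$$
Consider a form on $\mathcal E$ with a simple pole at $a$ whose residue annihilates $\ker\gamma_a$. By (6.1), it still has at most a simple pole in the standard frame. The new residue takes values in $E_a$, and it acts on $E_a$ as the old one acts on $\mathcal E_a/\ker\gamma_a$.

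The degrees of the summands of $\mathcal E$ differ by at most one. Otherwise, with $\Omega=\mathcal O(-2)$ the canonical bundle, there would be a nonzero square-zero map $\mathcal E\to\mathcal E\otimes\Omega$. By (6.1) this would be a null field. It follows that every subsheaf $S\subset\mathcal E$ satisfies
$$\operatorname{Ext}^1(S,\mathcal E)=0,\qquad \operatorname{Ext}^1(S,\mathcal E/S)=0. \tag{6.2}$$

Let $\mathfrak Q_d$ be the Quot scheme of subsheaves $S\subset\mathcal E$ of rank $\ell$ and degree $-d$. By (6.2), it is smooth and projective of dimension $2\ell d-\ell^2n$, unless it is empty. Let $\mathcal S$ be the universal subsheaf, which is locally free.

The maps $\gamma_a$ induce $\phi_a:\mathcal S_a\to V_a$. Put $\mu_a:=\det\phi_a$, except that $\mu_\infty:=\det(\phi_\infty^{\mathsf T}J\phi_\infty)$ in (P). Let $U_d\subset\mathfrak Q_d$ be the open set where no $\mu_a$ vanishes, and put
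$$\eta:=\sum_{a\in\Delta}r_a\,d\log\mu_a,$$
with $r_\infty$ replaced by $r_\infty/2$ in (P). The line bundles $\det\mathcal S_a$ are all isomorphic, and the residues of $\omega$ sum to zero. So $\eta$ is a well-defined one-form on $U_d$.

A tangent vector $v\in\operatorname{Hom}(S,\mathcal E/S)$ lifts to a map $v_0:S\to\mathcal E$ on an affine neighborhood of $\Delta$, and to a map $v_1$ on $\mathbb P^1\setminus\Delta$. Since $H^1(\mathcal O)=0$, we can arrange that the endomorphism $v_{01}:=v_0-v_1$ of $S$ is traceless. We call such lifts *normalized*.

In the frame given by $v_0$, the derivative of $\phi_a$ is $\gamma_av_0(a)$. Normalization makes these frames compatible with the isomorphisms of the determinant lines. Thus
$$\eta(v)=\sum_ar_a\operatorname{tr}\big(\pi_av_0(a)\big), \tag{6.3}$$
where $\pi_a:\mathcal E_a\to S_a$ is the projection along $\ker\gamma_a$, or along $S_\infty^\perp$ at the extra point of (P).

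**Lemma 6.1.** *Let $S\in\mathfrak Q_d$, and let $\nu$ be $\omega$ or $0$. Let $\beta_a:\mathcal E_a\to S_a$ be linear maps whose compositions with $S_a\to\mathcal E_a$ are the scalars $\operatorname{Res}_a\nu$. Then $\sum_a\operatorname{tr}(\beta_av_0(a))=0$ for all normalized lifts if and only if there is a map $\Theta:\mathcal E\to S\otimes\Omega(\Delta)$ with residues $\beta_a$ and with $\Theta|_S=\nu$.*

*Proof.* By Serre duality, a map $\Theta$ with these residues exists if and only if the sum vanishes for all global maps $v_0=v_1\in\operatorname{Hom}(S,\mathcal E)$. Suppose that it exists. The residue theorem, applied to $\operatorname{tr}(\Theta v_1)$, gives
$$\sum_a\operatorname{tr}(\beta_av_0(a))=\sum_a\operatorname{Res}_a\operatorname{tr}(\Theta v_{01})=\sum_a\operatorname{Res}_a\operatorname{tr}\big((\Theta|_S-\nu)v_{01}\big).$$
This is the Serre pairing of $\Theta|_S-\nu\in H^0(\operatorname{End}S\otimes\Omega)$ with the class of $v_{01}$ in $H^1(\operatorname{End}S)$. By (6.2), every class occurs. □

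**Lemma 6.2.** *The zeros of $\eta$ on $U_d$ are nondegenerate, and they correspond bijectively to the solutions with $\deg f=d$.*

*Proof.* Apply Lemma 6.1 with $\nu=\omega$ and $\beta_a=r_a\pi_a$. By (6.3) and (6.1), a zero $S$ of $\eta$ gives a solution $\Pi=\Theta/\omega$. This solution is full, so $\Theta$ has rank $\ell$ everywhere off $\Delta$. Hence $S$ is a subbundle of $\mathcal O^{2\ell}$ off $\Delta$. It is one on $\Delta$ because $S\in U_d$. So $S$ is the subbundle defined by $f$.

Conversely, the subbundle of a solution lies in $U_d$, and $\Theta=\Pi\omega$ has the properties required in Lemma 6.1.

At a zero, $H^1(\operatorname{End}S)=0$ by Lemma 5.1. Nearby points of $\mathfrak Q_d$ are therefore given by maps $X\in\operatorname{Hom}(S,\mathcal E)$, modulo $\operatorname{Aut}S$. The equation $\eta=0$ says that $(r_a\pi_a(X))_a$ lies in a fixed linear space, namely the space of residues of maps $\Theta:\mathcal E\to S\otimes\Omega(\Delta)$. Any such $\Theta$ satisfies $\Theta X=\omega$, since $H^0(\operatorname{End}S\otimes\Omega)=0$.

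A first-order deformation of the zero thus gives a first-order deformation $X\Theta/\omega$ of the solution. By Lemma 5.1, that deformation is trivial. □

**6.2. Transversality.** The group $GL_\ell\times GL(V_a)$ acts on $H_a:=\operatorname{Hom}(\mathbb C^\ell,V_a)$. At the extra point of (P), we use $GL_\ell\times O(J)$ instead.

**Lemma 6.3.** *In local frames of the $\mathcal S_a$, the map $(\phi_a)_a:\mathfrak Q_d\to\prod_aH_a$ is transversal to every orbit of the product of these groups.*

*Proof.* A covector conormal to the orbit is a family of maps $\psi_a:V_a\to S_a$ with $\psi_a\phi_a=0$ and $\phi_a\psi_a=0$. At the extra point of (P), the last condition is replaced by self-adjointness of $\phi_\infty\psi_\infty$.

Suppose that this covector annihilates the tangent space of $\mathfrak Q_d$. Apply Lemma 6.1 with $\nu=0$ and $\beta_a=\psi_a\gamma_a$. The resulting $\Theta$ takes values in $S$ and annihilates $S$, so $\Theta^2=0$. By (6.1) it is a null field, and by Lemma 5.4 it vanishes. Hence all $\psi_a$ vanish. □

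Consequently, an equivariant map from a smooth variety to $\prod H_a$ pulls back to a smooth variety over $\mathfrak Q_d$. Invariant divisors with normal crossings, and invariant transversal zero loci, keep these properties under the pullback.

**Proposition 6.4.** *The number of solutions with $\deg f=d$ is $(-1)^{\ell n}\chi(U_d)$.*

*Proof.* For each $a$, choose an equivariant projective resolution of $H_a$ that is an isomorphism where $\mu_a\ne0$ and turns $\{\mu_a=0\}$ into a divisor with normal crossings [11, Chapter 3]. Pull back the product of these resolutions. This gives a smooth compactification of $U_d$ whose boundary has normal crossings.

On each boundary component exactly one $\mu_a$ vanishes. The residue of $\eta$ along that component is a positive multiple of $r_a$, and so is nonzero. Hence $\eta$, as a section of the logarithmic cotangent bundle, has no zeros on the boundary.

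By Lemma 6.2, the number of solutions is the top Chern number of this bundle. The logarithmic Gauss–Bonnet formula gives $(-1)^{\dim\mathfrak Q_d}\chi(U_d)$, and $\dim\mathfrak Q_d\equiv\ell n\pmod 2$. □

**6.3. The Euler characteristic.** Let $x_1,\dots,x_\ell$ be the Chern roots of $\mathcal S_a^\vee$. They do not depend on $a$. We use two standard facts.

1. If $Y$ is the zero locus of a transversal section of a bundle with Chern roots $b_i$ on a smooth projective variety $M$, then $\chi(Y)=\int_Mc(TM)\prod\epsilon(b_i)$.
2. On the Grassmann bundle of $k$-planes $\mathcal K\subset\mathcal S_a$, the product of the total relative Chern class with a function $\varphi$ of the roots of $\mathcal K^\vee$ pushes forward to
$$\sum_{|A|=k}\varphi(x_A)\Big/\prod_{i\in A,\,j\notin A}\epsilon(x_i-x_j).$$

For a linear map $\phi$, the alternating sum
$$\sum_k(-1)^k\chi\{\mathcal K\subset\ker\phi:\ \dim\mathcal K=k\}=\sum_k(-1)^k\binom{\dim\ker\phi}k \tag{6.4}$$
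equals $1$ if $\phi$ is injective and $0$ otherwise. Imposing $\phi_a(\mathcal K)=0$ and forming this sum thus restricts us to $\mu_a\ne0$. By the two facts, it contributes the factor $K(x;0)$ for each $a$ in $D$ or $D'$.

At the extra point of (P), we choose a plane $V\in G$ and subspaces $\mathcal K\subset\mathcal S_\infty$ and $\Lambda\subset V$. We then impose in turn
$$\phi_\infty(\mathcal S_\infty)\subset V,\qquad \phi_\infty(\mathcal K)=0,\qquad J(\Lambda,V)=0.$$
On $H_\infty$ these are transversal conditions. For the third, this holds because $V\mapsto J|_V$ is a submersion in local frames.

Sum the Euler characteristics with signs $(-1)^{\dim\mathcal K+\dim\Lambda}$. By (6.4), the sum retains exactly the injective maps with nondegenerate range. The three conditions contribute $\prod\epsilon(x_i+y_j')$, $K(x;y)$ and $O(y)$. Integrating over $V$ gives $L$.

By Lemma 6.3 all these conditions can be imposed simultaneously on $\mathfrak Q_d$. Therefore
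$$\chi(U_d)=\int_{\mathfrak Q_d}c(T\mathfrak Q_d)\,K^{2N}\ \text{ in (C)},\qquad \chi(U_d)=\int_{\mathfrak Q_d}c(T\mathfrak Q_d)\,K^NL\ \text{ in (P)}. \tag{6.5}$$

*Proof of Theorems 4.1 and 4.2.* By Proposition 5.2, the algebraic degree is the count. By Lemma 5.3 we may take $n=m$. By Proposition 5.5 we may take distinct interpolation points and replace (R) by (P).

Proposition 6.4, formula (6.5) and Lemma A.1 then show that the number of solutions with $\deg f=d$ is $\langle K^{2m+2}\rangle_{m,d}$ in (C) and $\langle K^{m+1}L\rangle_{m,d}$ in (P). In (C) we count only $d=\ell m$. In (P) we count every $d$, and there are no solutions with $d>\ell m$. The resulting formulas involve only $\ell$ and $m$. □

## 7. Special cases and the two-channel problem

**7.1. Proof of Corollary 4.4.** For $m=0$, the reduced projector is constant and is determined by the datum.

For $m=1$ we may take $D=2\cdot0$. After a constant change of basis, orthogonal in (R), the datum is that of Example 2.1. In (C), the starred quantities there are treated as independent variables. By Lemma 5.1, generic solutions have polynomial bases of degree one, so they are the solutions of (2.2). For generic data, the $2^\ell$ roots $\Sigma$ are invertible and give distinct projectors. In (R) they are also symmetric, being polynomials in $C^{\mathsf T}C$.

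For monotonicity, take $D$ and $Z_0$ of degrees $m+1$ and $m$ with one common point. For a generic datum, (5.1) has $\delta(\ell,m-1)$ nondegenerate counted solutions. They persist when $D$ is moved off $Z_0$.

Finally, $m=0$ means that $Z_0=D-z_k$ for some $k$, which is the stated condition on $P$. □

**7.2. Proof of Corollary 4.5.** Let $\delta_m(q):=\sum_dq^d\langle K^{m+1}L\rangle_{m,d}$. This is a polynomial in $q$, with $\delta_m(1)=\delta_{\mathbb R}(\ell,m)$. For small $q$, summing the geometric series in (4.4) gives
$$\delta_m(q)=\frac1{\ell!\,(2\pi i)^\ell}\oint\Big(K\prod_iu_i^\ell\Big)^{m+1}L\prod_{i\ne j}\epsilon(x_i-x_j)\prod_i\frac{du_i}{(1+u_i)^2(u_i^{2\ell}-q\theta_i)},$$
where the integral is over a small torus.

For small $q\ne0$, take $2\ell$-th roots in the equations $u_i^{2\ell}=q\theta_i$. Each choice of $\ell$ roots of unity gives one simple solution near the origin. If two of the chosen roots coincide, then two of the $u_i$ coincide by symmetry, and the residue vanishes. Up to permutation, $\binom{2\ell}\ell$ solutions remain.

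Thus $m\mapsto\delta_m(q)$ is a sum of $\binom{2\ell}\ell$ geometric sequences. Its Hankel minors of order $\binom{2\ell}\ell+1$ are polynomials in $q$ that vanish for small $q$. They therefore vanish at $q=1$ as well. □

*Remark 7.1.* The equations $u_i^{2\ell}=q\theta_i$ are the Bethe equations of a twisted Heisenberg chain with $2\ell$ sites. Their appearance is in line with the correspondence of [16].

**7.3. Proof of Theorem 4.3.** Let $\ell=2$, and put
$$s=u_1+u_2,\quad t=u_1u_2,\quad Y=\frac{(1+t)^2}t,\quad \sigma=\frac{s(1+t)}t.$$
From (4.1),
$$K(x;\zeta,-\zeta)=\frac{1+x_1+x_2+2x_1x_2-2\zeta^2}{\prod_i\big((1+x_i)^2-\zeta^2\big)},\qquad K=(1+t)(1+t+s)=t(Y+\sigma). \tag{7.1}$$

*The factor at infinity.* There is a quicker way to impose $\mu_\infty\ne0$. Consider the isotropic lines $\Lambda\subset\mathbb C^4$ for which $\phi_\infty$ maps into $\Lambda^\perp$ and induces an isomorphism onto $\Lambda^\perp/\Lambda$. There are two such lines if $\mu_\infty\ne0$, and none otherwise.

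The isotropic lines form the quadric $\mathbb P^1\times\mathbb P^1$. Let $\xi$ and $\zeta$ be the sum and the difference of its ruling classes, so that $\int\xi^2=2$ and $\int\zeta^2=-2$. Then $c_1(\Lambda^\vee)=\xi$, and $\Lambda^\perp/\Lambda$ has Chern roots $\pm\zeta$. By the argument of Section 6.3, in (6.5) we may replace $L$ by
$$\tilde L:=\frac12\int(1+2\xi+2\xi^2)\,\epsilon(x_1+\xi)\,\epsilon(x_2+\xi)\,K(x;\zeta,-\zeta).$$

Put $v_i=1+u_i$. On the quadric,
$$\epsilon(x_i+\xi)=-u_i+v_i^2\xi-v_i^3\xi^2,\qquad K(x;\zeta,-\zeta)=K\Big[1+\zeta^2\Big(v_1^2+v_2^2-\frac{2v_1v_2}{1+t}\Big)\Big].$$
Multiplying out gives
$$\frac{\tilde L}K=(1+t)^2+s(1+t)+s^2+\frac{2st}{1+t}=t\Big(Y+\sigma+\frac{\sigma^2+2\sigma}Y\Big). \tag{7.2}$$

*Evaluating the bracket.* Substitute $u_1=vw$ and $u_2=v/w$. With $e:=v+1/v$ we have $t=v^2$, $Y=e^2$ and $\sigma=e(w+1/w)$. Put
$$\beta:=\frac{e+2w}{w^4(e+2/w)},\qquad j:=d_1-d_2.$$
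Terms of (4.4) with a negative $d_i$ vanish, so $j$ may run over all integers congruent to $d$ modulo $2$. Writing CT for the constant term at $v=0$, we obtain
$$\langle K^2\varphi\rangle_{m,d}=\operatorname{CT}\ t^{2(m-d)}\,\frac12\sum_{j\equiv d}\oint_{|w|=1}\varphi\,\frac{4Y-\sigma^2}{Y+2\sigma+4}\,(-\beta)^j\,\frac{dw}{2\pi iw}.$$
The series converges uniformly on small circles about $v=0$, as one sees by moving the contour to $|w|=2^{\pm1}$. So it suffices to sum it for small real $v$.

For such $v$, the function $\beta$ is a covering map of the unit circle, with
$$\Big|\frac{d\arg\beta}{d\arg w}\Big|=\frac{2(2Y+3\sigma+4)}{Y+2\sigma+4}.$$
Poisson summation localizes the integral at the points where $\beta=\pm1$. The points $w=\pm1$ contribute nothing, since $4Y=\sigma^2$ there. Every other conjugate pair contributes
$$(-\beta)^d\,\varphi\,\frac{4Y-\sigma^2}{4(2Y+3\sigma+4)}.$$
The equation $\beta=1$ gives $\sigma=-2$, and $\beta=-1$ gives $\sigma^2+2\sigma=2Y$. Hence
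$$\langle K^2\varphi\rangle_{m,d}=\operatorname{CT}\ t^{2(m-d)}\Big[\frac{(-1)^d}2\,\varphi\big|_{\sigma=-2}+\sum_{\sigma^2+2\sigma=2Y}\frac{\sigma\,\varphi}{4(\sigma+1)}\Big]. \tag{7.3}$$

Put $y:=Y-2=t+1/t$. At $\sigma=-2$, (7.1) and (7.2) give $K/t=\tilde L/(tK)=y$. At the other two points they give
$$K/t=\kappa_\pm:=y+1\pm\sqrt{2y+5},\qquad \tilde L/(tK)=\kappa_\pm+2.$$
The numbers $\kappa_\pm$ are the roots of $\kappa^2-2(y+1)\kappa+y^2-4$. Checking $k=0$ and $k=1$ therefore shows that
$$\sum_\pm\frac{\sigma}{4(\sigma+1)}\,\kappa_\pm^k=\frac12p_k(y)\qquad\text{for all }k.$$

*The two counts.* Taking $d=2m$ and $\varphi=K^{2m}$ in (7.3) gives
$$\delta_{\mathbb C}(2,m)=\tfrac12\operatorname{CT}\big(y^{2m}+p_{2m}(y)\big),$$
which is the stated formula.

Taking $\varphi=K^{m-1}\tilde L$, and putting $\gamma:=p_{m+1}+2p_m$, gives
$$\delta_{\mathbb R}(2,m)=\frac12\sum_{d=0}^{2m}\operatorname{CT}\ t^{3m+1-2d}\big[(-1)^dy^{m+1}+\gamma(y)\big].$$
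Since $\gamma$ is monic of degree $m+1$, the terms with $d$ outside this range vanish. We may thus sum over all integers $d$. The terms in $y^{m+1}$ form an alternating binomial sum, which is zero. What remains is
$$\tfrac14\big(\gamma(2)+(-1)^{m+1}\gamma(-2)\big).$$
The recurrence gives $p_k(-2)=(-2)^k$, and $p_k(2)=2\cdot6^{k-1}$ for $k\ge1$. So $\gamma(-2)=0$ and $\gamma(2)=16\cdot6^{m-1}$. Hence $\delta_{\mathbb R}(2,m)=4\cdot6^{m-1}$. □

## 8. Conclusions

We have determined the algebraic degree of every interpolant in the parameterization of [1]. It does not depend on the positions or multiplicities of the interpolation points and spectral zeros, except through cancellations between them. It does depend on whether the data are self-conjugate.

The counts refer to generic interpolation values. Special values may have fewer solutions, or infinitely many. We have not determined the Galois groups, nor the minimal recurrences for $\ell\ge3$. Another open problem is the corresponding count for tangential interpolation.

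## Appendix A. Integration on the Quot scheme

**Lemma A.1.** *For every symmetric function $\varphi$ holomorphic at the origin,*
$$\int_{\mathfrak Q_d}c(T\mathfrak Q_d)\,\varphi(x)=(-1)^{\ell n}\langle\varphi\rangle_{n,d}.$$

*Proof.* Both sides involve only finitely many Taylor coefficients of $\varphi$, so we may take $\varphi$ to be a polynomial. Write $\mathcal E=\bigoplus_{\alpha=1}^{2\ell}\mathcal O(a_\alpha)$, where $a_\alpha\le0$ and $\sum a_\alpha=-\ell N$. Let a torus scale the summands, with small distinct weights $b_\alpha$.

A fixed subsheaf is a sum of inclusions $\mathcal O(-d_i)\subset\mathcal O(a_{\alpha_i})$ with distinct indices $\alpha_1,\dots,\alpha_\ell$. The corresponding fixed component is $\prod_i\mathbb P^{d_i+a_{\alpha_i}}$, and $x_i+b_{\alpha_i}$ is its $i$-th hyperplane class.

The tangent bundle is the class $R\mathrm{Hom}(\mathcal S,\mathcal E)-R\mathrm{Hom}(\mathcal S,\mathcal S)$. On the fixed component it has the roots $x_i+b_\alpha$ with multiplicity $d_i+a_\alpha+1$, less the roots $x_i-x_j$ with multiplicity $d_i-d_j+1$. By the localization formula [8], the component contributes the residue, at the point $x_i=-b_{\alpha_i}$, of
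$$\varphi\prod_{i\ne j}\epsilon(x_i-x_j)\prod_i\theta_i^{d_i}\prod_{i,\alpha}\epsilon(x_i+b_\alpha)^{-(d_i+a_\alpha+1)}\,dx_1\cdots dx_\ell. \tag{A.1}$$

The integral of (A.1) over a small torus enclosing all the weights is the sum of these residues over all tuples $(\alpha_i)$, distinct or not. We show that a tuple with a repeated index contributes zero after summing over $d_1+\dots+d_\ell=d$.

The residue vanishes unless $d_i\ge-a_{\alpha_i}$ for all $i$. Multiply it by $q^{\sum d_i}$ and sum the geometric series. Up to a power of $q$, the result is the integral over a tiny torus of
$$\frac{\Phi(x)\,dx_1\cdots dx_\ell}{\prod_i\big(x_i+b_{\alpha_i}-q\Psi_i(x)\big)},\qquad \Psi_i:=\frac{(x_i+b_{\alpha_i})\,\theta_i}{\prod_\alpha\epsilon(x_i+b_\alpha)}.$$
Here $\Phi$ and the $\Psi_i$ are holomorphic, and $\Phi$ vanishes on the diagonals $x_i=x_j$. For small $q$, the factors of the denominator have a single common zero, which is simple. If $\alpha_i=\alpha_j$, this zero has $x_i=x_j$ by symmetry, and the integral vanishes.

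Each fixed component arises from $\ell!$ ordered tuples. The equivariant integral is therefore $1/\ell!$ times the sum, over $d_1+\dots+d_\ell=d$, of the torus integrals of (A.1). Now let all $b_\alpha$ tend to zero, and use
$$\sum_\alpha(d_i+a_\alpha+1)=\ell(2d_i+1-n),\qquad \epsilon(x_i)=-u_i,\qquad dx_i=-\frac{du_i}{(1+u_i)^2}.$$
This gives (4.4), multiplied by the sign $(-1)^{\ell^2(1-n)+\ell}=(-1)^{\ell n}$. □

## References

[1] A. Blomqvist, A. Lindquist, and R. Nagamune. Matrix-valued Nevanlinna-Pick interpolation with complexity constraint: An optimization approach. Institut Mittag-Leffler Report No. 15, 2002/2003; *IEEE Trans. Automat. Control*, 48:2172–2190, 2003.

[2] R. W. Brockett and C. I. Byrnes. Multivariable Nyquist criteria, root loci, and pole placement: A geometric viewpoint. *IEEE Trans. Automat. Control*, 26:271–284, 1981.

[3] A. S. Buch and R. Pandharipande. Tevelev degrees in Gromov-Witten theory. arXiv:2112.14824.

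[4] C. I. Byrnes, T. T. Georgiou, and A. Lindquist. A generalized entropy criterion for Nevanlinna-Pick interpolation with degree constraint. *IEEE Trans. Automat. Control*, 46:822–839, 2001.

[5] C. I. Byrnes, A. Lindquist, S. V. Gusev, and A. S. Matveev. A complete parameterization of all positive rational extensions of a covariance sequence. *IEEE Trans. Automat. Control*, 40:1841–1857, 1995.

[6] F. Catanese, S. Hoşten, A. Khetan, and B. Sturmfels. The maximum likelihood degree. *Amer. J. Math.*, 128:671–697, 2006.

[7] Y. Cui and A. Lindquist. The covariance extension equation: A Riccati-type approach to analytic interpolation. arXiv:2010.07081.

[8] M. F. Atiyah and R. Bott. The moment map and equivariant cohomology. *Topology*, 23:1–28, 1984.

[9] T. T. Georgiou. Realization of power spectra from partial covariance sequences. *IEEE Trans. Acoustics, Speech and Signal Processing*, 35:438–449, 1987.

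[10] J. Kollár. *Rational Curves on Algebraic Varieties.* Springer, 1996.

[11] J. Kollár. *Lectures on Resolution of Singularities.* Princeton University Press, 2007.

[12] S. Lagauw, L. Kayser, and B. De Moor. Porteous meets Walsh: Counting critical points for $\mathcal H_2$-norm model order reduction using algebraic geometry behind multiparameter eigenvalue problems. arXiv:2611.00258.

[13] G. Laumon. Un analogue global du cône nilpotent. *Duke Math. J.*, 57:647–671, 1988.

[14] A. Marian and D. Oprea. Virtual intersections on the Quot scheme and Vafa-Intriligator formulas. *Duke Math. J.*, 136:81–113, 2007.

[15] E. Mazzucchelli, D. Pavlov, and K. Wang. Hyperplane arrangements in the Grassmannian. arXiv:2409.04288.

[16] N. Nekrasov and S. Shatashvili. Supersymmetric vacua and Bethe ansatz. *Nuclear Phys. B Proc. Suppl.*, 192–193:91–112, 2009.

[17] J. Nie, K. Ranestad, and B. Sturmfels. The algebraic degree of semidefinite programming. *Math. Program.*, 122:379–405, 2010.

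[18] A. Parusiński and P. Pragacz. Chern-Schwartz-MacPherson classes and the Euler characteristic of degeneracy loci and special divisors. *J. Amer. Math. Soc.*, 8:793–817, 1995.

[19] C. Pauly and A. Peón-Nieto. Very stable bundles and properness of the Hitchin map. *Geom. Dedicata*, 198:143–148, 2019.

[20] M. S. Ravi, J. Rosenthal, and X. Wang. Dynamic pole assignment and Schubert calculus. *SIAM J. Control Optim.*, 34:813–832, 1996.

[21] J. Tevelev. Scattering amplitudes of stable curves. arXiv:2007.03831.
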